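# The Cost of Estimating the Solution to Zakai's Equation over a Long Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time filtering of a uniformly elliptic diffusion in $\mathbb R^d$. The diffusion coefficient and the observation function are bounded and Lipschitz in space, and the drift is bounded and measurable. The drift may depend on time arbitrarily, and the observation function smoothly. The data are generated by the model, and no ergodicity, mixing or filter stability is assumed. We construct a recursive, almost surely unbiased, finite variance estimator of the solution to Zakai's equation at time $t$. Its mean error, relative to the likelihood, is at most $\epsilon$ at expected cost $\mathcal O(\epsilon^{-2}t^{d+2}(\log t)^{4d+8})$. We then prove that, over the same class, every randomized algorithm needs order $t^{d+2}/(\log t)^{3d+8}$ evaluations of the coefficients to reach a small fixed accuracy, even for the normalizing constant. The optimal horizon exponent of the class is therefore $d+2$. For time-homogeneous Lipschitz models with $d\ge2$, we show that it lies between $d-1$ and $d+2$.

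## 1 Introduction

Under a probability $\mathbb P$, consider observations in $\mathbb R^{d_y}$ and a signal in $\mathbb R^d$ given by

$$dY_s=h(s,X_s)\,ds+dB_s,\qquad dX_s=b(s,X_s)\,ds+\sigma(X_s)\,dW_s. \tag{1}$$

Here $Y_0=0$, $X_0=x_*$, and $B,W$ are independent standard Brownian motions. Under the reference probability $\overline{\mathbb P}$, the signal has the same law and $Y$ is an independent Brownian motion. With $\mathcal Y_t=\sigma(Y_s:s\le t)$, the solution to Zakai's equation is [3]

$$\gamma_t(\varphi)=\overline{\mathbb E}\Big[\varphi(X_t)\exp\Big\{\int_0^th(s,X_s)^*dY_s-\frac12\int_0^t|h(s,X_s)|^2ds\Big\}\Big|\mathcal Y_t\Big].$$

The likelihood $\gamma_t(1)$ is typically exponentially large or small in $t$, and model selection requires relative accuracy. We therefore measure the error of an estimate $\widehat\gamma$ by

$$\mathrm{err}(\widehat\gamma):=\mathbb E\Big[\frac{|\widehat\gamma-\gamma_t(\varphi)|}{\gamma_t(1)}\Big]=\overline{\mathbb E}\,|\widehat\gamma-\gamma_t(\varphi)|. \tag{2}$$

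The equality holds because $\gamma_t(1)$ is the density of the data. Our question is how the cost of making (2) small grows with $t$.

Ruzayqat and Jasra [19] combined the multilevel particle filter of [13] with the randomization of [18] to estimate $\gamma_t(\varphi)$ without bias. They work with time-homogeneous, bounded, Lipschitz coefficients and uniform ellipticity, their assumption (D1). They report a cost of $\epsilon^{-3}$, up to logarithms and with high probability. Their constants depend on $t$ in an unquantified way, and they anticipate that this dependence could be removed. Other Monte Carlo schemes include the random-weight filters of [10], which need special structure, and the time-discretized scheme of [5]. Exact simulation of the signal alone is studied in [6].

Good long-horizon bounds for particle methods usually rest on mixing or drift conditions [7, 9, 21]. The polynomial bounds of [12, 15] assume control of density ratios between successive targets. Those of [14] assume a stationary distribution and moment conditions. None of these hypotheses follows from (D1), under which the signal can be transient, or can remember its position for arbitrarily long times.

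We determine the horizon exponent over a class of models containing (D1), stated as (H) below.

* **Upper bound (Theorem 4.1).** An unbiased estimator attains error $\epsilon$ at expected cost $\mathcal O(\epsilon^{-2}(t\log^4t)^{d+2})$. It uses only point evaluations of the coefficients and of $Y$.
* **Lower bound (Theorem 4.2).** Up to logarithms, no algorithm improves on $t^{d+2}$ over this class. This holds even if it is biased, sees the whole data path and has unlimited arithmetic.
* **The subclass (D1) (Proposition 4.3).** For $d\geq2$, the exponent is at least $d-1$ there. So for $d\ge3$, no method has a cost per unit time that is bounded uniformly in $t$ and over models with given (D1) constants.

Several ingredients come from earlier work. Simulation of parametrix series is due to [4], with singular time proposals in [1]. Our removal of the stochastic integral combines Clark's robust representation [8] with the Itô–Tanaka device of [22]. The second moment expansion for particle filters is from [7]. Averaging suprema of likelihoods over the data is the idea of [14], which is the closest precursor of Lemma A.4. A related averaging argument for deterministic filter approximations appears in [16]. The lower bound uses random coding, Bakhvalov's random signs [17] and the change of measure familiar from bandit problems [2].

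Two further steps give the sharp exponent. First, on time blocks of polylogarithmic inverse length, our unbiased weights have so little negative mass that no sign problem accumulates. Second, a bounded drift can spread the signal over about $t^d$ wells, each of which takes about $t^2$ evaluations to compare with the data.

Section 2 fixes the setting and recalls the tools, and Section 3 builds the estimator. The theorems are in Section 4, with the supporting lemmas in the appendix.

## 2 Review of Relevant Methodology

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm and $^*$ for transposition. Set $a=\sigma\sigma^*$ and $\mathrm{clip}(x)=\max(-1,\min(x,1))$. The constants $c,C>0$ may change between occurrences and depend only on $(d,d_y,\Lambda)$, with $\Lambda$ as below. Expectations include the simulation randomness, which is independent of $(X,Y)$.

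### 2.2 Model and Cost

**(H)** For a given $\Lambda\ge1$:

1. $\sigma$ is $\Lambda$-Lipschitz and $\Lambda^{-1}I\preceq a\preceq\Lambda I$.
2. $b$ is Borel and $|b|\le\Lambda$.
3. $h$ is $\Lambda$-Lipschitz in $x$ and continuously differentiable in $s$, with $|h|,|\partial_sh|\le\Lambda$.

Under (H) the signal equation has a unique strong solution [20]. Every (D1) model satisfies (H) for some $\Lambda$.

An *evaluation* returns the value of $b$, $\sigma$, $h$ or $\partial_sh$ at one point. In the upper bound, the cost counts evaluations, values of $Y$ and $\varphi$, operations on real numbers, and draws of uniform or Gaussian variables. In the lower bounds, algorithms may be randomized and adaptive, and only evaluations are counted.

### 2.3 The Parametrix Series

Let $\lambda=2\Lambda$, and let $g_\tau$ be the density of $\mathcal N_d(0,\lambda\tau I)$. Let $q_\tau(x,y)$ be the density of $\mathcal N_d(0,\tau a(y))$ evaluated at $y-x$. Given a bounded Borel drift $\beta(r,x)$ and potential $\alpha(r,x)$, put

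$$U_\tau f(x)=\mathbb E\Big[f(X^\beta_\tau)\exp\Big\{\int_0^\tau\alpha(r,X^\beta_r)dr\Big\}\Big],$$

where $X^\beta$ starts at $x$ and has drift $\beta$ and diffusion coefficient $\sigma$. When $\alpha=0$ and $\beta=0$, we write $P_\tau$ for $U_\tau$. Define

$$k_\tau(r;x,y)=\tfrac12\mathrm{tr}\big[(a(x)-a(y))\nabla_x^2q_\tau\big]+\beta(r,x)^*\nabla_xq_\tau+\alpha(r,x)q_\tau .$$

A *chain of duration $\tau\le1$ from $x$* is simulated as follows.

1. Draw $m\ge1$ with probability $2^{-m}$.
2. Draw $(s_0,\dots,s_m)$ from the Dirichlet$(\frac12,\dots,\frac12)$ law. Set $\tau_i=\tau s_i$ and $r_i=\tau_0+\dots+\tau_{i-1}$.
3. Set $z_0=x$ and draw $z_{i+1}-z_i\sim g_{\tau_i}$ for $0\le i\le m$. Set $y=z_{m+1}$.

Note that $y-x\sim g_\tau$. With $\mathsf d_m=\pi^{(m+1)/2}/\Gamma(\frac{m+1}2)$, the weights of the chain are

$$V_0=\frac{q_\tau(x,y)}{g_\tau(y-x)},\qquad V_1=\frac{2^m\mathsf d_m\,\tau^m q_{\tau_0}(x,z_1)\prod_{i=1}^mk_{\tau_i}(r_i;z_i,z_{i+1})}{\prod_{i=0}^ms_i^{-1/2}g_{\tau_i}(z_{i+1}-z_i)}. \tag{3}$$

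Lemma A.1 shows that $(V_0+V_1)f(y)$ has mean $U_\tau f(x)$.

For $\alpha=0$, $\beta=0$ and $i,j\in\{0,1\}$, define $V^{ij}$ by applying $\partial_\tau^i\nabla_x^j$ to the two numerators in (3) and adding the resulting fractions. In this differentiation, $m$, $(s_0,\dots,s_m)$ and $z_1,\dots,z_{m+1}$ are held fixed. Then $V^{ij}f(y)$ has mean $\partial_\tau^i\nabla^jP_\tau f(x)$. Since $P_\tau1=1$, we may replace $f(y)$ by $f(y)-f(x)$ when $(i,j)\ne(0,0)$.

### 2.4 Particle Filters

Consider Markov kernels $M_p$, acting on paths $u_{1:p}$, and non-negative potentials $\widetilde G_p$. Let $\widetilde\gamma_p$ be the law of the path weighted by $\widetilde G_1\cdots\widetilde G_p$.

At step $p$, a particle filter draws $N$ paths independently from $\widetilde\gamma^N_{p-1}M_p/\widetilde\gamma^N_{p-1}(1)$ and sets

$$\widetilde\gamma_p^N(\Phi)=\widetilde\gamma_{p-1}^N(1)\,\frac1N\sum_{i=1}^N(\widetilde G_p\Phi)(u^i_{1:p}).$$

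It starts from unit mass and returns zero if all the weights vanish. The mean of $\widetilde\gamma^N_p$ is $\widetilde\gamma_p$ [9]. Separating equal from distinct particle indices shows that $\Gamma_p=\mathbb E[\widetilde\gamma^N_p\otimes\widetilde\gamma^N_p]$ satisfies

$$\Gamma_p(\Phi\otimes\Psi)=\Big(1-\frac1N\Big)\Gamma_{p-1}\big(M_p(\widetilde G_p\Phi)\otimes M_p(\widetilde G_p\Psi)\big)+\frac1N\Gamma_{p-1}\big(M_p(\widetilde G_p^2\Phi\Psi)\otimes1\big). \tag{4}$$

## 3 Method for Unbiased Estimation

Divide $[0,t]$ into $n$ blocks of length $\delta\le1$. We describe one block, shifted to $[0,\delta]$, and write $h_u=h(u,\cdot)$.

For $j\in\{0,1\}$ and fixed $(r,z)$, let $F_j(u)=\nabla^jP_{u-r}h_u^*(z)$. This is a $1\times d_y$ matrix for $j=0$ and a $d\times d_y$ matrix for $j=1$. Define

$$v_j(r,z)=F_j(\delta)(Y_\delta-Y_r)-\int_r^\delta F_j'(u)(Y_u-Y_r)\,du . \tag{5}$$

Lemma A.2 shows that the Zakai kernel of the block is $e^{v_0(0,x)}U_\delta f(x)$, with

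$$\beta=b+av_1,\qquad\alpha=b^*v_1+\tfrac12v_1^*av_1-\tfrac12|h|^2 . \tag{6}$$

This expression involves no stochastic integral and no spatial derivative of a coefficient.

We form an unbiased estimate $\widehat v_j(r,z)$ of (5) in two steps. First replace the integral by its importance sampling estimate at $u=r+(\delta-r)\mathcal U^4$, with $\mathcal U$ uniform on $[0,1]$. Then estimate $F_j(\delta)$ and

$$F_j'(u)=\big(\partial_\tau\nabla^jP_\tau h_u^*+\nabla^jP_\tau\,\partial_uh_u^*\big)(z)\big|_{\tau=u-r}$$

by independent chains. Whenever a derivative of $P_\tau$ acts on $h_u$, we use the centred form $h_u(y)-h_u(z)$.

**Algorithm 1 (one block, from position $x$).**

1. Simulate a chain of duration $\delta$ from $x$, with endpoint $y$.
2. For each $1\le i\le m$, draw two independent estimates $\widehat v,\widehat v'$ of $v_1(r_i,z_i)$. In the $i$-th factor of $V_1$, use $b+a\widehat v$ for $\beta$ and $b^*\widehat v+\frac12\widehat v^*a\widehat v'-\frac12|h|^2$ for $\alpha$. Call the result $\widehat V_1$.
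3. Draw $L\ge1$ with probability $2^{-L}$, and independent estimates $\widehat v^{(1)},\dots,\widehat v^{(L)}$ of $v_0(0,x)$. Set $\widehat E=1+\frac{2^L}{L!}\prod_{l=1}^L\widehat v^{(l)}$.
4. Return $y$ and the signed weight $G=\widehat E\,(V_0+\widehat V_1)$.

**Algorithm 2 (the estimator).**

1. Start $N$ particles at $x_*$, with equal weights and sign $+1$.
2. For $p=1,\dots,n$, and independently for each $i\le N$, select a parent with probability proportional to its absolute weight. Apply Algorithm 1 on block $p$ from the parent's position to obtain $(x_p^i,G_p^i)$. Let $\varsigma_p^i$ be the parent's sign times the sign of $G^i_p$.
3. After step $p$, return

$$\widehat\gamma_{p\delta}(\varphi)=\Big(\prod_{l<p}\frac1N\sum_{i=1}^N|G_l^i|\Big)\frac1N\sum_{i=1}^N\varsigma_p^i|G_p^i|\,\varphi(x_p^i). \tag{7}$$

If all the weights vanish at some step, all later estimates are zero.

## 4 Theoretical Results

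### 4.1 Upper and Lower Bounds

**Theorem 4.1.** Assume (H). There are constants $A,C$, depending only on $(d,d_y,\Lambda)$, with the following property. Let $t\ge2$ be an integer, $\delta^{-1}=\lceil A(\log t)^4\rceil$ and $n=t/\delta$. Let $\varphi$ be bounded and measurable.

**(a)** For every $N\geq1$, $\overline{\mathbb E}[\widehat\gamma_t(\varphi)|\mathcal Y_t]=\gamma_t(\varphi)$ almost surely, and $\overline{\mathbb E}[\widehat\gamma_t(\varphi)^2]<\infty$. The expected cost, given the data, is at most $CnN$.

**(b)** If $N\ge n^{d+1}$, then

$$\mathrm{err}(\widehat\gamma_t(\varphi))\le\mathbb E\Big[\frac{\mathrm{Var}(\widehat\gamma_t(\varphi)|\mathcal Y_t)^{1/2}}{\gamma_t(1)}\Big]\le C\|\varphi\|\sqrt{\frac{n^{d+1}}N}.$$

Hence error $\epsilon\|\varphi\|$, for $\epsilon\le1$, is attained at expected cost at most $C\epsilon^{-2}t^{d+2}(\log t)^{4d+8}$.

**(c)** Let $r>0$ and $K_r=(1+r/\sqrt\delta)^d$. If $N\ge nK_r$, then

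$$\mathrm{err}(\widehat\gamma_t(\varphi))\le C\|\varphi\|\Big(\sqrt{\frac{nK_r}N}+\mathbb P\Big(\sup_{s\le t}|X_s-x_*|>r\Big)+\frac1t\Big).$$

*Proof.* Take $\|\varphi\|=1$. Choose $A$ so large that $\delta\le\delta_0$ and $n\theta\le1/t$ for all $t\ge2$, with $\delta_0$ and $\theta$ as in Lemma A.3.

Let $u_p$ collect the positions and all the random numbers used by Algorithm 1 on block $p$. Its transition kernel does not depend on the data. Given the data, Algorithm 2 is the particle filter of Section 2.4 with potentials $|G_p|$. Moreover,

$$\widehat\gamma_t(\varphi)=\widetilde\gamma_n^N(\Phi),\qquad\Phi=\varsigma\,\varphi(x_n),\qquad\varsigma=\prod_{p\le n}\mathrm{sign}(G_p).$$

(a) By Lemmas A.2 and A.3, $\widetilde\gamma_n(\Phi)=\gamma_t(\varphi)$ almost surely. Also $|\widehat\gamma_t(\varphi)|\le\prod_pH_p$, where the $H_p$ of Lemma A.3 are independent and square integrable under $\overline{\mathbb P}$. Each call of Algorithm 1 has expected cost at most $C$. Resampling takes $\mathcal O(N)$ operations per step by the alias method.

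(b) Let $\mathsf B_r=\{\max_p|x_p-x_*|\le r\}$, and split $\Phi=\Phi\mathbb I_{\mathsf B_r}+\Phi\mathbb I_{\mathsf B_r^c}$. Take $r=C'n\sqrt\delta$, with $C'$ so large that the right side of (12) is at most $n/N$. Then $K_r\le Cn^d$, so the right side of (11) is at most $C(n^{d+1}/N)^{1/2}$. Add the two conditional standard deviations and change measure as in (2).

(c) Use (11) on $\mathsf B_r$. The complement contributes at most $2\overline{\mathbb E}\,\widetilde\gamma_n(\mathsf B_r^c)$ to the error. We have

$$\widetilde\gamma_n(\mathsf B_r^c)\le\widetilde\gamma_n(\varsigma\mathbb I_{\mathsf B_r^c})+\widetilde\gamma_n(1-\varsigma).$$

The $\overline{\mathbb P}$-mean of the first term is $\mathbb P(\max_p|X_{p\delta}-x_*|>r)$. That of the second is at most $(1+\theta)^n-1\le2/t$. ∎

For the lower bounds, take $x_*=0$ and let $\varphi_0(x)=\mathrm{clip}(x^{(1)})$.

**Theorem 4.2.** Let $d,d_y\ge1$, and let $\Lambda$ be sufficiently large in terms of $d$. There are an absolute constant $\epsilon_0>0$ and a constant $c>0$ such that the following holds for all large integers $t$, both for $\varphi=1$ and for $\varphi=\varphi_0$. Suppose that, in every model satisfying (H), an algorithm has error (2) at most $\epsilon_0$ and makes at most $Q$ evaluations on average under $\mathbb P$. Then

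$$Q\ge c\,t^{d+2}/(\log t)^{3d+8}.$$

*Proof.* Draw the model at random as in Section A.3, which also defines a hidden sign $\zeta$. It suffices to guess $\zeta$ with probability at least $3/4-o(1)$ using at most $CQ$ evaluations. Lemma A.5(iii) then gives the result.

*The case $\varphi=\varphi_0$.* By Lemma A.5(i) and (ii), $\gamma_t(\varphi_0)/\gamma_t(1)-\zeta\to0$ in $L^1$. If $\epsilon_0\le1/8$, the sign of the output therefore equals $\zeta$ with probability at least $7/8-o(1)$. Stopping after $8Q$ evaluations loses at most another $1/8$.

*The case $\varphi=1$.* In the models of Section A.3, $h$ vanishes for $s\ge t-1$. Fix a smooth function $\nu$ supported in $[t-1,t]$, a translate of one fixed function, with $\int\nu^2=1$. Consider a second model with the same drift and with observation function $h+\nu(s)\varphi_0(x)$. Denote its law and Zakai solution by $\mathbb P'$ and $\gamma'$. By Girsanov's theorem,

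$$\mathcal L:=\frac{d\mathbb P'}{d\mathbb P}=\exp\Big\{\int\nu\,\varphi_0(X)\,dY-\frac12\int\nu^2\varphi_0(X)^2ds\Big\},\qquad\frac{\gamma_t'(1)}{\gamma_t(1)}=\mathbb E[\mathcal L|\mathcal Y_t].$$

Both $\mathbb E\mathcal L^2$ and $\mathbb E\mathcal L^{-1}$ are at most $e$. In particular, Cauchy–Schwarz gives $\mathbb P(E)\le2\mathbb P'(E)^{1/2}$ for every event $E$.

Let $\Upsilon=\int\nu\,dY$, which is standard Gaussian under $\mathbb P$. By Lemma A.5(i), $\mathcal L=e^{\zeta\Upsilon-1/2}$ with probability tending to one. By Lemma A.5(ii), $\zeta$ can be replaced here by a function of the model and the data. As $\mathcal L$ is bounded in $L^2$, it follows that

$$\gamma'_t(1)/\gamma_t(1)-e^{\zeta\Upsilon-1/2}\to0\quad\text{in }L^1 .$$

Run the algorithm for both models on the same data, drawn from $\mathbb P$. Outside an event of probability $\mathcal O(\epsilon_0^{1/4})$, both runs have relative error at most $\sqrt{\epsilon_0}$ and use at most $Q/\sqrt{\epsilon_0}$ evaluations. Their outputs then satisfy

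$$\log(\widehat\gamma'/\widehat\gamma)+\tfrac12=\zeta\Upsilon+\mathcal O(\sqrt{\epsilon_0})+o_{\mathbb P}(1).$$

Since $\Upsilon$ is observed, this determines $\zeta$ with probability at least $3/4-o(1)$ when $\epsilon_0$ is small enough. ∎

**Proposition 4.3.** Let $d\ge2$, $\varphi(x)=\mathrm{clip}(x^{(2)})$, and let $\Lambda$ be sufficiently large. Consider only the models in (H) for which $b$ and $h$ are time-homogeneous and $\Lambda$-Lipschitz. For large $t$, an algorithm with error at most $1/8$ in all these models needs, in some of them, at least $c\,t^{d-1}/(\log t)^{3(d-1)}$ evaluations on average.

*Proof.* Argue as in the case $\varphi=\varphi_0$ above, using Lemma A.6 in place of Lemma A.5. ∎

### 4.2 Discussion of Costs

Let $\mathrm{Cost}(t,\epsilon)$ be the least worst-case expected cost of attaining error $\epsilon$ for the normalizing constant under (H), with $\Lambda$ large. Theorems 4.1 and 4.2 give, for every fixed $\epsilon\le\epsilon_0$,

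$$\lim_{t\to\infty}\frac{\log\mathrm{Cost}(t,\epsilon)}{\log t}=d+2 .$$

The limit is the same if the algorithm must be unbiased and recursive. Thus these two requirements cost at most a power of $\log t$.

The estimator also keeps the parallel structure sought in [19]. By Theorem 4.1(b), one can average $\mathcal O(\epsilon^{-2})$ independent runs, each with $n^{d+1}$ particles.

The factor $t^d$ is the volume that the signal can reach. If the signal stays, with probability tending to one, in a ball whose radius is a power of $\log t$, then Theorem 4.1(c) reduces the cost at fixed accuracy to $t^2$ times a power of $\log t$. This needs no mixing either.

The results have several limits. The data must come from the model, the constants depend on $d$, and we make no claim of practical efficiency. The estimator reads $Y$ at finitely many random times, which need not lie on a prescribed grid. We do not claim that the product $\epsilon^{-2}t^{d+2}$ is jointly optimal in $(\epsilon,t)$. Finally, Theorem 4.2 uses drifts that are irregular in time, and the exact exponent of the subclass (D1) remains open.

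## A Proofs

### A.1 One Block

For a chain, put $\Delta_i=z_{i+1}-z_i$ and $D=\sum_{i=0}^m|\Delta_i|^2/\tau_i$. By Cauchy–Schwarz,

$$|y-x|\le\sum_i|\Delta_i|\le\sqrt{\tau D}.$$

**Lemma A.1.** Assume (H).

(i) Suppose that the values of $\beta$ and $\alpha$ used in $V_1$ are bounded by $C(1+\rho)$ and $C(1+\rho^2)$, for some $\rho\geq0$. Then

$$0\le V_0\le C,\qquad|V_1|\le C\exp\{C(1+\rho)^2\tau-cD\}.$$

If also $\rho\le1$, $D\le\tau^{-1/4}$ and $\tau\le c$, then $|V_1|\le V_0$.

(ii) For bounded Borel $f$, $\mathbb E[(V_0+V_1)f(y)]=U_\tau f(x)$.

(iii) For bounded Borel $f$, $\mathbb E[V^{ij}f(y)]=\partial_\tau^i\nabla^jP_\tau f(x)$. Moreover,

$$|V^{ij}|\le C\tau^{-i-j/2}e^{-c|y-x|^2/\tau}.$$

*Proof.* (i) The matrix $\mathsf A(z)=a(z)^{-1}-\lambda^{-1}I$ is Lipschitz in $z$ and satisfies $\mathsf A\succeq\lambda^{-1}I$. We have

$$\frac{q_\tau(x,y)}{g_\tau(y-x)}=\det\Big(\frac{a(y)}\lambda\Big)^{-1/2}\exp\Big\{-\frac{(y-x)^*\mathsf A(y)(y-x)}{2\tau}\Big\}. \tag{8}$$

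This bounds $V_0$. Differentiating the Gaussian and using the Lipschitz property of $a$ gives

$$|k_\tau|\le C\tau^{-1/2}(1+\rho+\rho^2\sqrt\tau)(1+|y-x|^2/\tau)^{3/2}q_\tau .$$

Since $2^m\mathsf d_m\le(C/\sqrt m)^m$, we obtain

$$|V_1|\le\Big(C\sqrt{\frac\tau m}\Big)^m\prod_{i=1}^m\Big[(1+\rho+\rho^2\sqrt{\tau_i})\Big(1+\frac{|\Delta_i|^2}{\tau_i}\Big)^{3/2}\Big]\exp\Big\{-\sum_{i=0}^m\frac{\Delta_i^*\mathsf A(z_{i+1})\Delta_i}{2\tau_i}\Big\}. \tag{9}$$

Half of the exponent absorbs the polynomial factors in $\Delta_i$. The arithmetic–geometric mean inequality and $\sum_{i\geq1}\sqrt{\tau_i}\le\sqrt{m\tau}$ then give

$$|V_1|\le(C(u+u^2))^me^{-cD},\qquad u=(1+\rho)\sqrt{\tau/m}.$$

For $C'$ large, $C(u+u^2)\le e^{C'u^2}$ for all $u\ge0$. This proves the global bound.

For the last assertion, use $|z_{i+1}-y|\le\sqrt{\tau D}$ and then Cauchy–Schwarz in the norm defined by $\mathsf A(y)$:

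$$\sum_i\frac{\Delta_i^*\mathsf A(z_{i+1})\Delta_i}{\tau_i}\ge\sum_i\frac{\Delta_i^*\mathsf A(y)\Delta_i}{\tau_i}-C\sqrt\tau D^{3/2}\ge\frac{(y-x)^*\mathsf A(y)(y-x)}\tau-C\tau^{1/8}.$$

By (8) and (9), $|V_1|\le(C\sqrt\tau(1+D)^{3/2})^mV_0\le(C\tau^{1/8})^mV_0$. This is at most $V_0$ for small $\tau$.

(ii) Let $f$ be continuous with compact support, and set $f_r(x)=\int q_{\tau-r}(x,y)f(y)dy$. This function is smooth for $r<\tau$ and tends uniformly to $f$ as $r\uparrow\tau$. Itô's formula for $f_r(X^\beta_r)\exp\int_0^r\alpha$ gives

$$U_\tau f(x)=\int q_\tau(x,y)f(y)dy+\int_0^\tau U_r\Big(\int k_{\tau-r}(r;\cdot,y)f(y)dy\Big)(x)\,dr .$$

Both sides are finite signed measures acting on $f$, so the identity extends to bounded Borel $f$.

Now iterate it. Since $\int|k_{\tau-r}|dy$ is at most a constant times $(\tau-r)^{-1/2}$, the $m$-th remainder is at most a constant to the power $m$, divided by $\Gamma(1+m/2)$. The series therefore converges to $U_\tau f(x)$. The Dirichlet density is $\mathsf d_m^{-1}\prod_is_i^{-1/2}$, so (3) is an importance sampling estimate of this series.

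(iii) Applying $\tau\partial_\tau$ to a factor in a numerator only raises the degree of the polynomial multiplying its Gaussian, and the product rule creates $\mathcal O(m)$ terms. The operator $\nabla_x$ acts only on the first factor. There it contributes $(\tau s_0)^{-1/2}$ times a polynomial, and $s_0^{-1/2}$ is cancelled by the denominator of (3). The argument of (i) now gives the bound.

For fixed $m$ and $(s_i)$, the spatial integral is smooth in $(\tau,x)$. The bounds just obtained are summable in $m$ and integrable in $(s_i)$, locally uniformly in $(\tau,x)$. The series may therefore be differentiated term by term. ∎

For a block, define

$$S=\sup_{0\le r<u\le\delta}\frac{|Y_u-Y_r|}{(\delta(u-r))^{1/4}}.$$

Under $\overline{\mathbb P}$, the law of $S$ does not depend on $\delta$. By Fernique's theorem, $\overline{\mathbb E}e^{cS^2}<\infty$.

**Lemma A.2.** Assume (H). The estimates $\widehat v_j$ are unbiased given the data, have expected cost at most $C$, and satisfy $|\widehat v_j|\le\rho:=CS\sqrt\delta$. For each $x$ and bounded Borel $f$, the Zakai solution of the block started from $x$ is almost surely

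$$\mathsf Qf(x):=e^{v_0(0,x)}U_\delta f(x),$$

with $\beta,\alpha$ given by (6). Consequently $\gamma_t(\varphi)=\mathsf Q_1\cdots\mathsf Q_n\varphi(x_*)$ almost surely.

*Proof.* By Lemma A.1(iii), the centred estimates applied to $h_u$ are bounded by $C\tau^{1/2-i-j/2}$. Thus the estimates of $F_j(u)$ and $F_j'(u)$ are bounded by $C$ and $C/(u-r)$ respectively. The proposal for $u$ has density $\frac14(u-r)^{-3/4}(\delta-r)^{-1/4}$, and $|Y_u-Y_r|\le S(\delta(u-r))^{1/4}$. The claims about $\widehat v_j$ follow.

The same bounds hold for $F_j$ and $F_j'$ themselves. Integration by parts then identifies (5) with the Wiener integral $\int_r^\delta F_j\,dY$.

Let $X$ solve $dX=\sigma(X)dW$ from $x$, independently of $Y$. For bounded continuous $f$, the function $P_\tau f$ is a classical solution of the backward equation [11, Chapter 1]. Itô's formula gives

$$h_u(X_u)=P_uh_u(x)+\int_0^u\big(\nabla P_{u-r}h_u^*(X_r)\big)^*\sigma(X_r)\,dW_r,$$

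with a bounded integrand. Integrating against $dY_u$ yields

$$\int_0^\delta h_u(X_u)^*dY_u=v_0(0,x)+\int_0^\delta v_1(r,X_r)^*\sigma(X_r)\,dW_r . \tag{10}$$

To justify the interchange, first replace $Y$ by a dyadic piecewise linear interpolation and use the stochastic Fubini theorem. Each Wiener integral against the interpolation is the integral against $Y$ of an $L^2$ projection of the integrand. Since $X$ and $Y$ are independent, both sides converge in $L^2$ as the mesh shrinks.

Let $\mathcal E(\beta)$ denote the Girsanov density that gives $X$ the drift $\beta$. By (10) and (6),

$$\mathcal E(b)\exp\Big\{\int h^*dY-\frac12\int|h|^2\Big\}=e^{v_0(0,x)}\,\mathcal E(\beta)\exp\Big\{\int\alpha\Big\}.$$

For fixed data, $\beta$ and $\alpha$ are bounded. Multiplying by $f(X_\delta)$ and averaging over $X$ proves the formula for $\mathsf Q$. The last claim follows from the Markov property and the independence of the data blocks under $\overline{\mathbb P}$. ∎

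**Lemma A.3.** Assume (H). There is $\delta_0>0$, depending only on $(d,d_y,\Lambda)$, such that for $\delta\le\delta_0$ and every $x$, Algorithm 1 has expected cost at most $C$ and satisfies:

1. $\overline{\mathbb E}[Gf(y)|Y]=\mathsf Qf(x)$.
2. $|G|\le H:=Ce^{C\delta S^2}$, with $\overline{\mathbb E}H^2\le C$.
3. $\overline{\mathbb E}|G|\le1+\theta$, where $\theta=C\exp(-c\delta^{-1/4})$.

*Proof.* The kernel $k$ is affine in $(\beta,\alpha)$ and the estimates in Algorithm 1 are independent. So the conditional mean of $\widehat V_1$, given the chain and the data, is $V_1$. The conditional mean of $\widehat E$ is $e^{v_0(0,x)}$. This proves 1. The cost bound holds because $m$ and $L$ are geometric.

We have $|\widehat E-1|\le e^{2\rho}-1$. Together with Lemma A.1(i) and $\rho=CS\sqrt\delta$, this gives $|G|\le H$. Fernique's theorem bounds $\overline{\mathbb E}H^2$ for small $\delta$.

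For 3, note that $\overline{\mathbb E}G=1$, so it is enough to bound the negative part $G_-$. There are three cases.

* If $\rho\le1/4$ and $D\le\delta^{-1/4}$, then $\widehat E\ge0$ and $|\widehat V_1|\le V_0$. Hence $G_-=0$.
* If $\rho\le1/4$ and $D>\delta^{-1/4}$, then $G_-\le\widehat E|\widehat V_1|\le C\exp(-c\delta^{-1/4})$.
* If $\rho>1/4$, then $S>c/\sqrt\delta$. This case contributes at most $\overline{\mathbb E}[H;S>c/\sqrt\delta]\le Ce^{-c/\delta}$. ∎

### A.2 The Particle System

**Lemma A.4.** In the notation of the proof of Theorem 4.1, let $|\Phi|\le1$, where $\Phi$ may depend on the data. If $\delta\le\delta_0$ and $n\theta\le1$, then

$$\overline{\mathbb E}\Big[\mathrm{Var}\big(\widetilde\gamma_n^N(\Phi\mathbb I_{\mathsf B_r})\big|\mathcal Y_t\big)^{1/2}\Big]\le C\big((1+CK_r/N)^n-1\big)^{1/2}, \tag{11}$$

$$\overline{\mathbb E}\Big[\mathrm{Var}\big(\widetilde\gamma_n^N(\Phi\mathbb I_{\mathsf B_r^c})\big|\mathcal Y_t\big)\Big]\le\frac nN\,C^n\exp\Big\{-\frac{r^2}{2d\lambda t}\Big\}. \tag{12}$$

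*Proof.* For $p\le l$, let $\mathsf R_{p,l}(x)$ be the mean of $\prod_{i=p}^l|G_i|$, given the data, for one path entering block $p$ at $x$. Set $\mathsf R_{p,p-1}=1$. The variable $\mathsf R_{p,l}(x)$ depends only on data blocks $p,\dots,l$. By independence of the blocks and Lemma A.3,

$$\overline{\mathbb E}\,\mathsf R_{p,l}(x)\le(1+\theta)^{l-p+1}.$$

Iterating (4) gives

$$\Gamma_n=\sum_{I\subseteq\{1,\dots,n\}}\omega_IT_I,\qquad\omega_I=N^{-|I|}(1-1/N)^{n-|I|}.$$

The $T_I$ are non-negative measures on pairs of paths, and $T_\emptyset=\widetilde\gamma_n\otimes\widetilde\gamma_n$. For $I=\{p_1<\dots<p_k\}$ and $p_{k+1}=n+1$, reading (4) backwards gives

$$T_I(\Psi\otimes1)=\mathsf R_{1,p_1-1}(x_*)\int\Psi\prod_{j=1}^k|G_{p_j}|\,\mathsf R_{p_j+1,p_{j+1}-1}(x_{p_j})\;d\widetilde\gamma_n . \tag{13}$$

Since $\sum_I\omega_I=1$, every event $\mathsf B$ satisfies

$$\mathrm{Var}\big(\widetilde\gamma_n^N(\Phi\mathbb I_{\mathsf B})\big|\mathcal Y_t\big)\le\sum_{I\ne\emptyset}\omega_IT_I(\mathbb I_{\mathsf B}\otimes1). \tag{14}$$

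*Proof of (11).* Let $\bar g(y)=\sup_{|x-x_*|\le r}g_\delta(y-x)$, so that $\int\bar g\le CK_r$. For $p\le l$ and $|x-x_*|\le r$,

$$\mathsf R_{p,l}(x)\le\bar{\mathsf R}_{p,l}:=H_p\int\bar g(y)\,\mathsf R_{p+1,l}(y)\,dy .$$

Set $\bar{\mathsf R}_{p,p-1}=1$. By (13),

$$\frac{T_I(\mathbb I_{\mathsf B_r}\otimes1)}{\widetilde\gamma_n(1)}\le\mathsf R_{1,p_1-1}(x_*)\prod_{j=1}^kH_{p_j}\bar{\mathsf R}_{p_j+1,p_{j+1}-1}.$$

The factors on the right depend on disjoint sets of data blocks. Their product therefore has $\overline{\mathbb P}$-mean at most $(1+\theta)^n(CK_r)^k$. This is the step that replaces a stability assumption.

Summing in (14) gives

$$\overline{\mathbb E}\Big[\mathrm{Var}\big(\widetilde\gamma_n^N(\Phi\mathbb I_{\mathsf B_r})\big|\mathcal Y_t\big)\big/\widetilde\gamma_n(1)\Big]\le e\big((1+CK_r/N)^n-1\big).$$

Now apply Cauchy–Schwarz with $\overline{\mathbb E}\,\widetilde\gamma_n(1)\le e$.

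*Proof of (12).* Bound every weight in (13) by the corresponding $H_p$. Each block occurs twice, so $T_I(\mathbb I_{\mathsf B_r^c}\otimes1)$ is at most $\prod_pH_p^2$ times the unweighted probability of $\mathsf B_r^c$. The unweighted positions form a Gaussian random walk, so that probability is at most $2d\exp\{-r^2/(2d\lambda t)\}$. Finally, $\sum_{I\ne\emptyset}\omega_I\le n/N$. ∎

### A.3 The Hard Models

Take $\sigma=I$ and $d_y=1$; any further components of $h$ are set to zero. Let

$$w=\lceil\log t\rceil^2,\qquad M=\lfloor t/(2w)\rfloor,\qquad T=t-2-(M+1)w,\qquad\mu=\sqrt{w/t}.$$

Partition $\mathbb R^d$ into cells $w(j+[0,1)^d)$, $j\in\mathbb Z^d$. Let $\psi$ be the continuous, $w$-periodic function that equals $(x-w/2)/w$ on $[1,w-1]$ and is linear on $[-1,1]$. The functions $\psi$ and $\mathrm{clip}$ act on vectors coordinatewise.

Define the *code intervals* $I_k=[T+kw,T+(k+1)w)$ for $1\le k\le M$. Draw independent uniform signs $\kappa_{j,k}$. Split each $I_k$ into subintervals of length $t^{-3}$. On each subinterval and for each $j$, let $\xi_j(s)$ be a random sign of mean $\mu\kappa_{j,k}$, independently given $\kappa$. Put $\xi_j=0$ outside the code intervals.

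With $e_1$ the first coordinate vector, the model is

$$b(s,x)=\begin{cases}\mathrm{clip}\big(x/(w+s)\big),&s<T,\\-\psi(x)+\xi_j(s)e_1,&s\ge T,\ x\text{ in cell }j,\end{cases}\qquad h(s,x)=\chi(s)\psi(x^{(1)}).$$

Here $\chi$ is smooth, takes values in $[0,1]$, vanishes outside $[T,t-1]$, equals one on the code intervals and has $|\chi'|\le2$. These models satisfy (H) with a $\Lambda$ depending only on $d$.

Let $J$ be the cell containing $X_T$, and let $\zeta=\mathrm{sign}(J^{(1)}+\frac12)$. Probabilities below include the draw of the model.

**Lemma A.5.** As $t\to\infty$:

(i) With probability tending to one, $\varphi_0(X_s)=\zeta$ for all $s\in[T,t]$.

(ii) Some function of $(\kappa,Y)$ equals $\zeta$ with probability tending to one.

(iii) An algorithm that sees $Y$ and makes at most $Q$ evaluations returns $\zeta$ with probability at most

$$\frac12+o(1)+C\big(Q(\log t)^{3d+8}/t^{d+2}\big)^{1/2}.$$

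*Proof. Step 1: spreading.* Until clipping occurs,

$$X_s=(w+s)\int_0^s\frac{dW_r}{w+r}.$$

By Doob's inequality, clipping occurs before $T$ with probability at most $d/w$. We may thus replace $X_T$ by a centred Gaussian vector whose coordinates are independent, with standard deviation of order $t/\sqrt w$.

Let $R_T$ be the displacement of $X_T$ from the centre of its cell. Given $R_T$, the index $J$ has a discrete Gaussian law. Uniformly in $R_T$,

$$\max_j\mathbb P(J=j|R_T)\le p_*:=(Cw^{3/2}/t)^d,\qquad\mathbb P(\zeta=1|R_T)=\tfrac12+o(1). \tag{15}$$

With probability tending to one, $|J|_\infty\le t$ and $X_T$ is at distance at least $w^{0.9}$ from the boundary of its cell.

*Step 2: a linear model.* Let $m_J(s)=\mu\kappa_{J,k}$ on $I_k$, and zero elsewhere. On $[T,t]$, starting from $R_T$, define

$$dR=(-R/w+m_Je_1)\,ds+dW,\qquad dR'=(-R'/w+\xi_Je_1)\,ds+dW .$$

The martingale inequality for $\int(\xi_J-m_J)ds$ gives

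$$\mathbb E\sup_s|R_s-R'_s|^2\le Ct^{-2}.$$

The Ornstein–Uhlenbeck noise in $R$ has supremum $\mathcal O_{\mathbb P}(\sqrt{w\log t})=o_{\mathbb P}(w^{0.9})$. The response to $m_J$ is at most $\mu w=o(1)$. So, with probability tending to one, $R'$ stays at distance at least one from the boundary of the centred cell. On that event $X$ equals the centre of cell $J$ plus $R'$, by pathwise uniqueness. This proves (i).

Given the model and $W$, compare the observation laws with drifts $\chi R'^{(1)}/w$ and $\chi R^{(1)}/w$. By Girsanov's theorem and Pinsker's inequality, their mean total variation distance is $\mathcal O(t^{-1/2})$. The law of $(\kappa,\xi,J,Y)$ is therefore within $o(1)$, in total variation, of its law when

$$dY=\chi(s)\,w^{-1}R^{(1)}_s\,ds+dB .$$

We use this linear model from now on. In it, $\xi$ and $Y$ are independent given $\kappa$.

*Step 3: decoding.* The increment of $Y$ over $I_k$ is

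$$y_k=\mu\sum_{i\le k}A_{k-i}\kappa_{J,i}+\mathsf n_k,\qquad A_0=w/e,\quad0\le A_l\le we^{1-l}.$$

The noise $\mathsf n$ is independent of $\kappa$. It collects the contributions of $R_T$, $W$ and $B$, and $\mathbb E\,\mathsf n_k^2\le C(w+w^2e^{-2k})$. Hence $\mathbb E|\mathsf n|^2\le Ct$ and $\mathbb E|y|^2\le Ct$.

Let $\mathsf S_j=\sum_k\kappa_{j,k}y_k$. The score $\mathsf S_J$ has mean $\mu Mw/e\ge c\sqrt t\log t$ and variance at most $Ct$. For $j\ne J$, the signs $\kappa_{j,\cdot}$ are independent of $y$. Hoeffding's inequality gives

$$\max_{j\ne J,\ |j|_\infty\le t}\mathsf S_j=\mathcal O_{\mathbb P}(\sqrt{t\log t}).$$

The maximizer of $\mathsf S_j$ over $|j|_\infty\le t$ is therefore $J$ with probability tending to one. This proves (ii).

*Step 4: hardness.* Let $\mathsf g_k$ be the increment of $W^{(1)}+\int m_J\,ds$ over $I_k$. Given $(\kappa,J)$, it has law $\mathcal N(\mu w\kappa_{J,k},w)$.

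Give the algorithm the side information $\mathcal S$ consisting of $R_T$, the vector $\mathsf g$, $B$, its own random numbers, and the rest of the noise after time $T$. The last item consists of the Brownian bridges of $W^{(1)}$ on the code intervals and all other increments of $W$ after $T$. Then $\mathcal S$ determines $Y$, and $\mathcal S$ is independent of $J$ given $R_T$. An evaluation reveals at most one of the signs making up $\xi$, and we may assume that no sign is requested twice.

Fix $\mathcal S$, and let $\mathbb P_j$ be the law of the answers given $J=j$. Under $\mathbb P_j$ the signs of $\kappa$ are independent. The sign $\kappa_{j,k}$ has log-odds $2\mu\mathsf g_k$, and the signs of all other cells are uniform. Let $\mathbb P_0$ be the law of the answers when all the signs of $\kappa$ are uniform.

A request outside cell $j$ has the same predictive law under $\mathbb P_0$ and $\mathbb P_j$. Consider a request in cell $j$ during $I_k$. The two predictive means of the answer are

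$$\mu\tanh(\ell)\qquad\text{and}\qquad\mu\tanh(\ell+\mu\mathsf g_k),$$

where $\ell$ is a function of the earlier answers. They differ by at most $\mu^2|\mathsf g_k|$. For $\mu\le1/2$, the relative entropy between the two predictive laws is therefore at most $2\mu^4\mathsf g_k^2$.

With probability tending to one, $\max_k|\mathsf g_k|\le w$. On this event, the chain rule and Pinsker's inequality give

$$\|\mathbb P_0-\mathbb P_j\|_{TV}\le\mu^2w\,(\mathbb E_0Q_j)^{1/2},$$

where $Q_j$ is the number of requests in cell $j$. Average over $j$, using (15), Jensen's inequality and $\sum_jQ_j\le Q$. The average distance is at most

$$\mu^2w\sqrt{p_*Q}\le C\big(Q\,w^{4+3d/2}/t^{d+2}\big)^{1/2}.$$

Under $\mathbb P_0$ the output is independent of $J$ given $R_T$. By (15), it then equals $\zeta$ with probability $\frac12+o(1)$. This proves (iii). ∎

**Lemma A.6.** For $d\ge2$, there are random time-homogeneous Lipschitz models, with constants depending only on $d$, and a sign $\zeta$, with the following properties as $t\to\infty$. With probability tending to one, $\mathrm{clip}(X_t^{(2)})=\zeta$, and $\zeta$ can be recovered from the model and the data. An algorithm making at most $Q$ evaluations returns $\zeta$ with probability at most $\frac12+o(1)+Q(Cw^{3/2}/t)^{d-1}$.

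*Proof.* Write the state as $(\Theta,x)\in\mathbb R\times\mathbb R^{d-1}$ and take $\sigma=I$. The first coordinate has drift one and serves as a clock. With $\chi_1(\Theta)=\max(0,\mathrm{clip}(\Theta-t/2))$, the drift of $x$ is

$$(1-\chi_1(\Theta))\,\mathrm{clip}\big(x/(w+|\Theta|)\big)-\chi_1(\Theta)\,\psi(x).$$

Split $[0.6t,0.9t]$ into $w$ equal windows. On the product of window $k$ and cell $j\in\mathbb Z^{d-1}$, let $h$ be an independent uniform sign $\kappa_{j,k}$ times the distance to the boundary of that box, capped at one. Put $h=0$ elsewhere. All these coefficients are bounded and Lipschitz, uniformly in $t$.

Condition on the clock. With probability tending to one, $|\Theta_s-s|\le(w+s)^{2/3}$ for all $s$. On that event,

$$\mathsf E_s:=\exp\int_0^s\frac{dr}{w+|\Theta_r|}$$

is within constant factors of $1+s/w$. Let $T$ now denote the first time that $\Theta=t/2$. Before $T$, and until clipping occurs, $x_s=\mathsf E_s\int_0^s\mathsf E_r^{-1}dW_r$. As in Step 1 above, clipping has probability $\mathcal O(1/w)$, and $x_T$ may be taken Gaussian with standard deviation of order $t/\sqrt w$.

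Let $J$ be the cell of $x_T$, and let $\zeta$ be the sign of its first coordinate. Given the clock, $\zeta$ is symmetric and the atoms of $J$ are at most $(Cw^{3/2}/t)^{d-1}$.

Within time $\mathcal O_{\mathbb P}(1)$ after $T$, the clock leaves $(-\infty,t/2+1]$ for good, and meanwhile $x$ moves by $\mathcal O_{\mathbb P}(1)$. The argument of Step 2 then keeps $x$ in cell $J$, at distance at least one from its boundary, with probability tending to one. On that event $Y$ is a function of $(\Theta,\kappa_{J,\cdot},B)$ alone.

The windows are much longer than $t^{2/3}$. So the signs of the increments of $Y$ over the middle thirds of the windows recover $\kappa_{J,\cdot}$ with probability tending to one. This word identifies $J$ among the cells with $|j|_\infty\le t$, because $(2t+1)^{d-1}2^{-w}\to0$.

Finally, give the algorithm $(\Theta,\kappa_{J,\cdot},B)$. Compare its run with one in which the word of cell $J$ is redrawn independently before evaluations are answered. The second run is independent of $J$ given the clock. The two runs agree until $h$ is evaluated in cell $J$, and this has probability at most $Q(Cw^{3/2}/t)^{d-1}$. ∎

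## References

[1] P. Andersson and A. Kohatsu-Higa. Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli* 23, 2017.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.

[3] A. Bain and D. Crisan. *Fundamentals of Stochastic Filtering*. Springer, 2009.

[4] V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25, 2015.

[5] C. Beck, S. Becker, P. Cheridito, A. Jentzen and A. Neufeld. An efficient Monte Carlo scheme for Zakai equations. arXiv:2210.13530.

[6] J. Blanchet, J. Jin and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

[7] F. Cérou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 2011.

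[8] J. M. C. Clark. The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*, 1978.

[9] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[10] P. Fearnhead, O. Papaspiliopoulos, G. Roberts and A. Stuart. Random-weight particle filtering of continuous time processes. *J. R. Statist. Soc. B* 72, 2010.

[11] A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

[12] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

[13] A. Jasra, F. Yu and J. Heng. Multilevel particle filters for the non-linear filtering problem in continuous time. arXiv:1907.06328.

[14] F. Lindsten, R. Douc and E. Moulines. Uniform ergodicity of the particle Gibbs sampler. arXiv:1401.0683.

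[15] J. Marion, J. Mathews and S. Schmidler. Finite sample complexity of sequential Monte Carlo estimators. arXiv:1803.09365.

[16] D. McAllester and S. Singh. Approximate planning for factored POMDPs using belief state simplification. *Proc. UAI*, 1999.

[17] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[18] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.

[19] H. M. Ruzayqat and A. Jasra. Unbiased estimation of the solution to Zakai's equation. arXiv:2002.01270.

[20] A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* 39, 1981.

[21] N. Whiteley. Stability properties of some particle filters. *Ann. Appl. Probab.* 23, 2013.

[22] F. Flandoli, M. Gubinelli and E. Priola. Well-posedness of the transport equation by stochastic perturbation. *Invent. Math.* 180, 2010.
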